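# On the self-adaptive step size for inconsistent split problems in finite dimensions: entropy and cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the self-adaptive step size used by Alakoya, Uzor, Mewomo and Yao (J. Inequal. Appl., 2022) behaves when the system of monotone variational inclusions has no solution. We assume that the first space is finite-dimensional, that the residual in the second space never vanishes, and a coercivity condition. When the only constraint is that $Ax$ belong to a closed convex set, we prove that the self-adaptive step has topological entropy at least $\log 2$, in every dimension and for every constant relaxation parameter in $(0,1)$. The bound and the parameter range are sharp. For the corresponding viscosity algorithm, without inertia and with a homothetic contraction, we construct unbounded trajectories that return arbitrarily close to the least-squares set. For a general system of inclusions in the second space, with relaxation below its cocoercivity constant, the parity of the dimension matters. In odd dimension there are always cycles of every prime length, and the entropy bound holds for $C^1$ data. Both conclusions can fail in every even dimension. We apply the results to Polyak's method with an underestimated optimal value.

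**MSC:** 65K15; 47J25; 37B40; 90C25

**Keywords:** System of monotone variational inclusion problems; Self-adaptive step size; Inconsistent problem; Topological entropy; Polyak step size

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a bounded linear operator. The *split feasibility problem* asks for a point of a closed convex set $C$ whose image lies in a closed convex set $Q$. Byrne's CQ method [4] solves it with a fixed step size that depends on $\|A\|$. López et al. [10] replaced this step by a quotient computed from the current iterate; see [5] for later developments.

Chang et al. [6] considered the more general *system of monotone variational inclusion problems*:

$$0\in h_i(x)+B_i(x),\quad i=1,\dots,m,\qquad 0\in g_j(Ax)+D_j(Ax),\quad j=1,\dots,k. \tag{1.1}$$

Here $B_i,D_j$ are maximal monotone and $h_i,g_j$ are $\phi$-inverse strongly monotone. For $\lambda\in(0,2\phi)$, put

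$$U=J_\lambda^{B_1}(I-\lambda h_1)\circ\cdots\circ J_\lambda^{B_m}(I-\lambda h_m),\qquad T=J_\lambda^{D_1}(I-\lambda g_1)\circ\cdots\circ J_\lambda^{D_k}(I-\lambda g_k).$$

Alakoya et al. [1] added the constraint $x=Sx$, for a Lipschitz quasipseudocontraction $S$, and proposed the method

$$\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
u_n=U\big(w_n-\gamma_nA^*(I-T)Aw_n\big),\\
v_n=\beta_nw_n+(1-\beta_n)\mathbb Vu_n,\\
x_{n+1}=\alpha_nf(w_n)+\delta_nu_n+\xi_nv_n.
\end{cases}\tag{1.2}$$

The mapping $f$ is a contraction, $\mathbb V$ is an Ishikawa-type modification of $S$, and, whenever $Aw_n\ne TAw_n$,

$$\gamma_n=\tau_n\frac{\|(I-T)Aw_n\|^2}{\|A^*(I-T)Aw_n\|^2},\qquad 0<\inf_n\tau_n\le\sup_n\tau_n<1. \tag{1.3}$$

They obtained strong convergence under the assumption that a solution exists.

*Remark 1.1* Solvability is used in [1] already to show that (1.3) is defined and that the iterates are bounded. It is also easily lost. In [1, Example 6.1] one has $(h_i+B_i)(x)=4ix+4$ for $i=1,\dots,5$, and these operators have no common zero. In that example $A$ is a nonzero scalar, so (1.3) does not depend on the iterate, and the interaction between adaptivity and inconsistency stays hidden.

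This leads to the following question.

> *What does the step size (1.3) do when the inclusions in $H_2$ cannot be satisfied on the range of $A$? Is irregular behavior confined to special examples, or does it occur in every such problem?*

With a fixed step, the finite-dimensional CQ method converges to a least-squares solution whenever one exists [4]. For $T=P_Q$, rule (1.3) is Polyak's step [14] with the optimal value replaced by a strict underestimate. The closest work known to us is that of Orabona and D'Orazio [12], who showed for such steps that the minimizer can be unstable and gave one-dimensional examples with cycles. For a one-dimensional quadratic, the iteration is a generalized Boole transformation, whose chaotic behavior is well understood [16]; see [15] for the related theory of Newton's method. Chaos in gradient methods with adaptive steps was studied numerically in [17], and Polyak-like steps designed for possibly inconsistent problems appear in [19]. We know of no earlier result establishing chaos for general convex data in arbitrary dimension.

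We work with $H_1=\mathbb R^N$, under the inconsistency and coercivity conditions (A1) and (A2) of Sect. 3. Stated for $U=I$, our results are as follows.

1. If $T=P_Q$, the self-adaptive step with any constant $\tau\in(0,1)$ has topological entropy at least $\log2$ (Theorem 4.5). No smoothness of $Q$ is required.
2. If also $S=I$, $\theta_n=0$ and $f$ is a homothety, then (1.2) has trajectories that almost reach the least-squares set, and are then thrown far away, at any prescribed sufficiently late and sparse times (Theorem 4.6).
3. Let $T$ be general, $N$ odd, and $\tau$ smaller than the cocoercivity constant of $I-T$; this always includes $\tau\le\frac12$. Then the step has cycles of every prime length. If $T$ is $C^1$, its entropy is at least $\log 2$ (Theorem 4.8).

The entropy bounds also allow certain inclusions in $H_1$. Examples show that $\log2$ is attained, that $\tau<1$ is needed, and that the third result fails in every even dimension. The main observation is that, for $T=P_Q$, the points sent to $y$ in one step are exactly the critical points of

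$$x\mapsto \operatorname{dist}(Ax,Q)/\|x-y\|^{\tau}.$$

Section 2 collects the tools, and Sect. 3 states the assumptions. The main results are proved in Sect. 4. Applications and examples follow in Sects. 5 and 6, and Sect. 7 concludes.

## 2 Preliminaries

Let $\widehat H=\mathbb R^N\cup\{\infty\}$ be the $N$-sphere with the chordal metric

$$\chi(x,y)=\frac{\|x-y\|}{\sqrt{(1+\|x\|^2)(1+\|y\|^2)}},\qquad \chi(x,\infty)=\frac1{\sqrt{1+\|x\|^2}}.$$

Since $\chi(x,y)\le\|x-y\|$, separation in this metric implies separation in norm. A continuous mapping $M:\mathbb R^N\to\mathbb R^N$ is *proper* if $\|Mx\|\to\infty$ as $\|x\|\to\infty$. It then extends continuously by $M(\infty)=\infty$.

**Definition 2.1** Let $\Phi:\widehat H\to\widehat H$ be continuous. A set is *$(n,\delta)$-separated* if any two distinct points $x,x'$ of it satisfy $\chi(\Phi^ix,\Phi^ix')\ge\delta$ for some $0\le i<n$. If $s(n,\delta)$ is the largest size of such a set, the *topological entropy* of $\Phi$ is

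$$h_{\rm top}(\Phi)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac1n\log s(n,\delta).$$

**Lemma 2.2** ([18, Chaps. 7 and 8]) *The topological entropy of a continuous self-mapping of a compact metric space is the supremum of the entropies of its ergodic invariant probability measures. It is additive on products and does not increase on passing to a factor.*

We use the standard properties of the Brouwer degree and the following case of the Lefschetz–Hopf theorem.

**Lemma 2.3** ([8]) *If a continuous mapping $\Phi:\widehat H\to\widehat H$ has finitely many fixed points, their indices add up to $1+(-1)^N\deg\Phi$. The index of a fixed point is the local degree of $I-\Phi$ in a chart.*

A mapping $M$ is *$\nu$-inverse strongly monotone* ($\nu$-ism), or *$\nu$-cocoercive*, if $\langle Mx-My,x-y\rangle\ge\nu\|Mx-My\|^2$ for all $x,y$.

**Lemma 2.4** ([2, Chaps. 4, 20 and 21])

(i) *The mappings $U,T$ are averaged, and $I-T$ is $\nu$-ism for some $\nu>\frac12$. If $T$ is a composition of $k$ resolvents, one may take $\nu=\frac{k+1}{2k}$.*

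(ii) *A continuous, proper, monotone mapping on $\mathbb R^N$ is surjective.*

(iii) *A monotone operator with domain $\mathbb R^N$ is bounded on bounded sets.*

The next counting device comes from Misiurewicz and Przytycki [11].

**Lemma 2.5** *Consider a rooted tree of points of $\widehat H$ with all leaves at depth $n$, in which $\Phi$ maps each child to its parent. Suppose that every nonleaf has either one child, or two children at distance at least $\delta$. If every path from the root to a leaf meets at least $q$ branchings, then $s(n,\delta)\ge2^q$.*

*Proof* The orbits of two leaves pass simultaneously through the two children of their last common ancestor. Hence the leaves are $(n,\delta)$-separated. Give weight $2^{-j}$ to a leaf whose path has $j$ branchings. The weights add up to $1$, and each is at most $2^{-q}$. □

Uniform separation matters here: a continuous mapping can have zero entropy although every point has at least two preimages [3].

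## 3 The method and standing assumptions

From now on, $H_1=\mathbb R^N$ with $N\ge1$, while $H_2$ is arbitrary. Write

$$r(x)=(I-T)Ax,\qquad F(x)=A^*r(x),\qquad Z=F^{-1}(0).$$

We use the following conditions.

- **(A1)** $r(x)\ne0$ for all $x\in H_1$.
- **(A2)** $\liminf_{\|x\|\to\infty}\|F(x)\|/\|x\|>0$.
- **(A3)** Either $U=I$, or $\lambda<\phi$ and every $B_i$ has domain $H_1$.

When the operators $g_j+D_j$ have common zeros, (A1) says that none of these lies in the range of $A$. Condition (A2) holds, for instance, if $A$ is injective and $T$ has bounded range.

The self-adaptive step is the mapping

$$G_\tau x=x-\tau\frac{\|r(x)\|^2}{\|F(x)\|^2}F(x),\qquad x\in H_1\setminus Z. \tag{3.1}$$

We set $G_\tau=\infty$ on $Z\cup\{\infty\}$, so that $\infty$ records a division by zero. The second line of (1.2) reads $u_n=UG_{\tau_n}w_n$.

*Remark 3.1* Let $T=P_Q$ for a nonempty closed convex set $Q$. This is the case $k=1$, $g_1=0$, $D_1=N_Q$. Put $p(x)=\operatorname{dist}(Ax,Q)$. Condition (A1) means that $p>0$. The convex function $p$ is then differentiable, $F=p\nabla p$, and

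$$G_\tau x=x-\tau\frac{p(x)}{\|\nabla p(x)\|^2}\nabla p(x). \tag{3.2}$$

Thus $Z=\operatorname{argmin}p$ is the least-squares set.

In this case (A2) holds exactly when $Z$ is nonempty and bounded. Indeed, for a finite convex function the latter property is equivalent to $\liminf_{\|x\|\to\infty}p(x)/\|x\|>0$, and we have $(p(x)-p(0))/\|x\|\le\|\nabla p(x)\|\le\|A\|$.

**Lemma 3.2** *Under* (A3), *the mapping $U$ is proper and surjective, and its extension to $\widehat H$ has degree $1$.*

*Proof* We may assume the second alternative in (A3). Since $\lambda h_i$ is a contraction, $I-\lambda h_i$ is proper and monotone. Each resolvent is monotone, and it is proper by Lemma 2.4(iii). For any of these factors $M$, monotonicity gives

$$\|(1-s)x+s(Mx-M0)\|\ge\max\{(1-s)\|x\|,\ s\|Mx-M0\|\},\qquad 0\le s\le1.$$

Hence $(1-s)I+sM$ extends to a homotopy on $\widehat H$, and $\deg M=1$. It follows that $\deg U=1$, which implies surjectivity. □

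## 4 Dynamical analysis

### 4.1 A convex constraint in the second space

We study (3.2) under a hypothesis that also covers our applications.

**(P)** The function $p:H_1\to(0,\infty)$ is convex and differentiable, $0<a\le\tau\le b\le1$, and $p(x)/\|x\|^b\to\infty$ as $\|x\|\to\infty$.

Then $p$ is $C^1$, its minimum $p_*$ is positive, and $Z=\operatorname{argmin}p$ is compact. In the setting of Remark 3.1, conditions (A1) and (A2) imply (P) for every $[a,b]\subset(0,1)$.

For $y\in H_1$ and a unit vector $u$, define

$$\Psi_y(x)=\frac{p(x)}{\|x-y\|^\tau},\qquad \mu_y(u)=\inf_{t>0}\Psi_y(y+tu).$$

A point $y+tu$ attaining this infimum is a *ray minimizer* for $y$. Put $\Lambda(s,q)=s^{1-\tau}(q/\tau)^\tau$. The weighted arithmetic–geometric mean inequality gives

$$(1-\tau)s+tq\ge t^\tau\Lambda(s,q),\qquad s,t>0,\quad q\ge0. \tag{4.1}$$

**Lemma 4.1** *Assume* (P).

(i) *Every ray contains a ray minimizer. For $y$ in a bounded set and $\tau\in[a,b]$, all ray minimizers satisfy $t_0\le\|x-y\|\le t_1$, with uniform constants $0<t_0<t_1$. The function $\mu_y(u)$ is continuous in $(y,u)$.*

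(ii) *A point $x=y+tu$, with $t>0$ and $\|u\|=1$, is a ray minimizer if and only if $t\langle\nabla p(x),u\rangle=\tau p(x)$. In that case,*

$$\Psi_y(x)=\Lambda\big(p(x),\langle\nabla p(x),u\rangle\big), \tag{4.2}$$

$$p(w)\ge(1-\tau)p(x)+\langle\nabla p(x),w-y\rangle\qquad\text{for all }w\in H_1. \tag{4.3}$$

(iii) *The following are equivalent: $G_\tau x=y$; the point $x$ is a critical point of $\Psi_y$; the point $x$ is a ray minimizer and $\nabla p(x)$ is a positive multiple of $x-y$.*

(iv) *The preimages of a bounded set under all $G_\tau$, $\tau\in[a,b]$, lie in one compact subset of $H_1\setminus Z$. Each $G_\tau$ is continuous on $\widehat H$.*

*Proof* (i) The values $\Psi_y(y+u)$ are uniformly bounded. On the other hand, $\Psi_y(y+tu)\ge p_*t^{-a}$ for $t\le1$, and $\Psi_y(y+tu)\ge p(y+tu)t^{-b}$ for $t\ge1$. So the infimum can be restricted to a fixed compact interval, and all claims follow.

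(ii) The stated equation says that the derivative of $\Psi_y$ along the ray vanishes, so it is necessary. Suppose that it holds. Substitution gives (4.2), and the gradient inequality at $x$ gives (4.3). Taking $w=y+t'u$ in (4.3) and using (4.1), we obtain $\Psi_y(y+t'u)\ge\Psi_y(x)$ for all $t'>0$.

(iii) The mapping $v\mapsto v/\|v\|^2$ is an involution. Hence $G_\tau x=y$ is equivalent to

$$x\ne y,\qquad \nabla p(x)=\tau p(x)\frac{x-y}{\|x-y\|^2}.$$

This is the equation $\nabla\Psi_y(x)=0$. By (ii), it is also equivalent to the third statement.

(iv) By (i) and (iii), the preimages are bounded and satisfy $\|\nabla p(x)\|\ge ap_*/t_1$. This proves the first claim and continuity at $\infty$. Continuity at points of $Z$ follows from $\|G_\tau x-x\|\ge ap_*/\|\nabla p(x)\|$. □

Define

$$c_-(y)=\min_{\|u\|=1}\mu_y(u),\qquad c_+(y)=\max_{\|u\|=1}\mu_y(u).$$

Let $X_\pm(y,\tau)$ be the set of ray minimizers $x$ with $\Psi_y(x)=c_\pm(y)$. These sets are nonempty, and $c_\pm$ are continuous.

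**Lemma 4.2** *Under* (P), *both $X_-(y,\tau)$ and $X_+(y,\tau)$ are contained in $G_\tau^{-1}(y)$. Every $x\in X_+(y,\tau)$ satisfies*

$$\|\nabla p(x)\|\ge\|\nabla p(y)\|. \tag{4.4}$$

*If $b<1$ and $V=p\,\|\nabla p\|^{b/(1-b)}$, it also satisfies*

$$V(x)\ge V(y)/(1-a). \tag{4.5}$$

*Proof* Points of $X_-$ minimize $\Psi_y$ globally, so Lemma 4.1(iii) applies to them.

Let $x=y+tu\in X_+$ and $v=\nabla p(x)/\|\nabla p(x)\|$. By (4.1)–(4.3),

$$\Lambda\big(p(x),\|\nabla p(x)\|\big)\le\mu_y(v)\le c_+(y)=\Lambda\big(p(x),\langle\nabla p(x),u\rangle\big).$$

This forces $u=v$. Hence $G_\tau x=y$ and $c_+(y)=\Lambda(p(x),\|\nabla p(x)\|)$.

For the remaining claims we may assume $\nabla p(y)\ne0$. Put $e=\nabla p(y)/\|\nabla p(y)\|$. Then

$$p(y+te)\ge p(y)+t\|\nabla p(y)\|\qquad\text{for all }t>0. \tag{4.6}$$

By (4.3), $p(y)\ge(1-\tau)p(x)$. Thus (4.1) gives $c_+(y)\ge\Lambda(p(x),\|\nabla p(y)\|)$, which proves (4.4).

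If $b<1$, apply (4.1) to (4.6) with $s=p(y)/(1-\tau)$ instead. This gives

$$p(x)\|\nabla p(x)\|^{\tau/(1-\tau)}\ge\frac{p(y)}{1-\tau}\|\nabla p(y)\|^{\tau/(1-\tau)}.$$

By (4.4), the exponent on both sides may be increased to $b/(1-b)$, and (4.5) follows. □

**Lemma 4.3** *Assume* (P). *As $\|y\|\to\infty$, uniformly for $\tau\in[a,b]$,*

$$\sup_{x\in X_-(y,\tau)}\operatorname{dist}(x,Z)\to0,\qquad \inf_{x\in X_+(y,\tau)}\|x\|\to\infty.$$

*Moreover, a single ball contains all the sets $X_-(y,\tau)$.*

*Proof* Fix $z\in Z$, and let $\|y-z\|\ge1$. For $x\in X_-(y,\tau)$, the inequality $\Psi_y(x)\le\Psi_y(z)$ yields

$$p(x)\le p_*\left(1+\frac{\|x-z\|}{\|y-z\|}\right)^b.$$

By (P), these points $x$ are uniformly bounded. The same inequality then shows that $p(x)\to p_*$, which gives the first limit. Together with Lemma 4.1(i), it also gives the last claim.

For large $y$ we have $\|\nabla p(y)\|\ge c_0>0$, since $p$ is convex and coercive. By (4.4), every $x\in X_+(y,\tau)$ then satisfies $\|y\|\le\|x\|+p(x)/c_0$. This proves the second limit. □

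The two kinds of preimage cannot merge, even near a point where the two critical values coincide.

**Lemma 4.4** *Assume* (P) *and fix $\tau$. There is $\delta>0$ such that every $y\in H_1$ has two preimages under $G_\tau$ at chordal distance at least $\delta$.*

*Proof* Suppose that the chordal diameter of $G_\tau^{-1}(y_l)$ tends to zero, and choose $x_l^\pm\in X_\pm(y_l,\tau)$. By Lemma 4.3, the sequence $\{y_l\}$ is bounded. Take $t_0,t_1$ from Lemma 4.1(i) for a closed ball containing it. After passing to a subsequence,

$$y_l\to y,\qquad x_l^-\to\bar x,\qquad x_l^+\to\bar x,\qquad \|\bar x-y\|\ge t_0.$$

By continuity, $c_-(y)=\Psi_y(\bar x)=c_+(y)$. Call this value $c$. Then $\mu_y\equiv c$, and

$$p(x)\ge c\|x-y\|^\tau\qquad\text{for all }x. \tag{4.7}$$

Equality holds somewhere on every ray from $y$, so $y$ has preimages on opposite rays. Therefore $y_l\ne y$ for large $l$. Write $y_l=y+d_le_l$ with $d_l>0$ and $\|e_l\|=1$, and assume that $e_l\to e$.

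Let $y-te_l$ be a ray minimizer for $y$. Since $t\le t_1$,

$$\Psi_{y_l}(x_l^-)\le\Psi_{y_l}(y-te_l)=c\Big(\frac t{t+d_l}\Big)^\tau\le c\Big(1+\frac{d_l}{t_1}\Big)^{-\tau}.$$

Combining this with (4.7), we get

$$\|x_l^--y-d_le_l\|\ge(1+d_l/t_1)\|x_l^--y\|.$$

Square, cancel $\|x_l^--y\|^2$, divide by $2d_l$, and let $l\to\infty$. The result is

$$\langle\bar x-y,e\rangle\le-t_0^2/t_1<0. \tag{4.8}$$

On the ray $y_l+te_l$, $t>0$, inequality (4.7) gives $\Psi_{y_l}>c$. The minimum on this ray is attained, so $c_+(y_l)>c$.

Let $u_l$ be the common unit direction of $x_l^+-y_l$ and $\nabla p(x_l^+)$. Applying (4.3) with base point $y_l$, we find

$$p(y+tu_l)\ge(1-\tau)p(x_l^+)+\big(t-d_l\langle u_l,e_l\rangle\big)\|\nabla p(x_l^+)\|.$$

If $\langle u_l,e_l\rangle\le0$, then (4.1) and (4.2) give $\mu_y(u_l)\ge c_+(y_l)>c$, which is impossible. Hence $\langle x_l^+-y_l,e_l\rangle>0$. In the limit, this contradicts (4.8). □

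We can now prove the first main result.

**Theorem 4.5** *Let $T=P_Q$, assume* (A1)–(A3), *and let $\tau\in(0,1)$. Then $\Phi=U\circ G_\tau$ is continuous on $\widehat H$. There is $\delta>0$ such that, for every $y\in H_1$ and $n\ge1$, the set $\Phi^{-n}(y)$ contains $2^n$ points that are $(n,\delta)$-separated. In particular,*

$$h_{\rm top}(\Phi)\ge\log2.$$

*For every $\varepsilon>0$, there is an ergodic invariant probability measure of entropy greater than $\log2-\varepsilon$, carried by points whose iteration never meets a division by zero.*

*The same conclusions hold when $G_\tau$ is given by* (3.2) *for any $p$ and $\tau$ satisfying* (P).

*Proof* Continuity follows from Lemmas 3.2 and 4.1(iv). Given $y\in H_1$, choose $y'$ with $Uy'=y$. Lemma 4.4, applied to $y'$, provides two points of $\Phi^{-1}(y)$ at distance at least $\delta$. Repeating this choice produces a full binary tree, and Lemma 2.5 gives the count and the entropy bound.

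The measures exist by Lemma 2.2, and they may be taken to have positive entropy. If an invariant measure charges $\bigcup_n\Phi^{-n}(\infty)$, it charges the fixed point $\infty$. If it is also ergodic, it is the point mass at $\infty$, which has zero entropy. So the chosen measures do not charge this set. □

Next we allow variable parameters and the viscosity term.

**Theorem 4.6** *Let $T=P_Q$, and assume* (A1) *and* (A2). *Consider* (1.2)–(1.3) *with*

$$U=\mathbb V=I,\qquad \theta_n=0,\qquad f(x)=\rho x+f_0,\quad 0\le\rho<1.$$

*Suppose that $\alpha_n,\beta_n,\delta_n,\xi_n\in[0,1]$, $\alpha_n+\delta_n+\xi_n=1$, $\alpha_n\to0$ and $\inf_n\delta_n>0$. Then the following hold.*

(i) *No infinite trajectory converges in $H_1$. For every $n\ge1$, at least $2^n$ initial points $x_1$ make* (1.3) *undefined for the first time at iteration $n+1$.*

(ii) *There are a ball $K$ and positive integers $\ell(R),n_0(R)$, defined for $R>0$, with the following property. Let $\{R_j\}$ and $\{n_j\}$ be finite or infinite sequences of positive numbers and integers such that $n_j\ge n_0(R_j)$ and $n_{j+1}>n_j+\ell(R_j)$. Then some trajectory is defined for all $n$, satisfies*

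$$\operatorname{dist}(x_{n_j},Z)\le1/R_j,\qquad \|x_{n_j+1}\|\ge R_j\qquad\text{for all }j,$$

*and lies in $K$ at all times outside the intervals $(n_j,n_j+\ell(R_j)]$.*

(iii) *Uncountably many initial points generate unbounded trajectories with $\liminf_n\operatorname{dist}(x_n,Z)=0$.*

*Proof* Put

$$\kappa_n=\alpha_n\rho+\delta_n+\xi_n,\qquad \sigma_n=\tau_n\frac{\delta_n+\xi_n(1-\beta_n)}{\kappa_n},\qquad Y_nx=\frac{x-\alpha_nf_0}{\kappa_n}.$$

Then (1.2) is equivalent to

$$G_{\sigma_n}x_n=Y_nx_{n+1}. \tag{4.9}$$

All $\sigma_n$ lie in one interval $[a,b]\subset(0,1)$. Also, $Y_n\to I$ uniformly on bounded sets, and $\|Y_nx\|\ge\|x\|-\|f_0\|$.

(i) Convergence would imply $G_{\sigma_n}x_n-x_n\to0$, whereas the norm of this vector is at least $ap_*/\|A\|$. For the second claim, fix $x_{n+1}\in Z$ and solve (4.9) backward. Lemma 4.4 gives at least two choices outside $Z$ at each step, and different trajectories have different initial points.

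(ii) Call the choice of $x_n\in X_\pm(Y_nx_{n+1},\sigma_n)$ a *plus step* or a *minus step* at time $n$, respectively. Let $K=K_0$ be a closed ball centered at $0$ that contains all sets $X_-$. By Lemma 4.1(iv), there are compact sets $K_1,K_2,\dots\subset H_1\setminus Z$ such that, for every $n$, (4.9) and $x_{n+1}\in K_i$ imply $x_n\in K_{i+1}$.

Let $v=\min_{K_1}V>0$, and fix $1<\omega<1/(1-a)$. Given $R$, use Lemma 4.3 to choose $R'\ge R$ such that a minus step from any point of norm at least $R'$ ends within $1/R$ of $Z$. Choose $\ell=\ell(R)$ with

$$\omega^{\ell-1}v>\max_{\|x\|\le R'}V(x).$$

The function $V$ is continuous, and it is positive on $K_1\cup\dots\cup K_\ell$. Hence there is $n_0(R)$ such that $V(Y_nx)\ge\omega(1-a)V(x)$ on this set for $n\ge n_0(R)$.

Start from a point of $K$ and make $\ell$ consecutive plus steps at times at least $n_0(R)$. The first step ends in $K_1$. By (4.5), each later step multiplies $V$ by at least $\omega$. The final point therefore has norm greater than $R'$.

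Now prescribe plus steps at the times in the intervals $(n_j,n_j+\ell(R_j)]$, and minus steps at all other times. For any minus time $M$, choose $x_M\in K$ and work backward. This gives a finite trajectory with the required properties up to time $M$.

For fixed $n<M$, the point $x_{n+1}$ lies in a set $K_i$ whose index does not depend on $M$. Thus $x_n$ lies in the compact set $K_{i+1}\subset H_1\setminus Z$. There are infinitely many minus times, so a diagonal subsequence as $M\to\infty$ converges to an infinite solution of (4.9). The required conditions are closed and pass to the limit.

(iii) Choose $R_j\to\infty$, all larger than the radius of $K$, and admissible times $n_j$. Apply (ii) to each infinite subset of the indices. The resulting trajectories are distinct, because $x_{n_j+1}\notin K$ exactly when $j$ is selected. □

### 4.2 General systems

For general $T$, the variational description of the preimages is no longer available. We use the degree instead. Let $I-T$ be $\nu$-ism.

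The mapping $F$ is continuous and monotone, and it is proper under (A2). By Lemma 2.4(ii), $Z$ is nonempty and compact. After a translation, we assume that $0\in Z$. Write $\iota(v)=v/\|v\|^2$, with $\iota(0)=\infty$ and $\iota(\infty)=0$.

**Lemma 4.7** *Assume* (A1) *and* (A2), *let $0<\tau<\nu$, and write $G=G_\tau$. There are $\kappa\in(0,1)$ and $R>0$ such that*

$$\|Gx-x\|\le\kappa\|x\|,\qquad \|Gx\|<\|x\|\qquad\text{whenever }\|x\|\ge R. \tag{4.10}$$

*Moreover, $G$ is continuous on $\widehat H$, and $\deg G=1+(-1)^{N-1}$.*

*Proof* Since $F(0)=0$,

$$\langle F(x),x\rangle=\langle r(x)-r(0),Ax\rangle\ge\nu\|r(x)-r(0)\|^2.$$

By (A2), $\|r(x)\|\to\infty$ as $\|x\|\to\infty$. Fix $\kappa\in(\tau/\nu,1)$. For a sufficiently large $R\ge\kappa^{-1/2}$,

$$0<\tau\|r(x)\|^2\le\kappa\langle F(x),x\rangle\qquad\text{whenever }\|x\|\ge R. \tag{4.11}$$

This gives the first inequality in (4.10). The second follows from

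$$\|Gx\|^2=\|x\|^2-\tau\frac{\|r(x)\|^2}{\|F(x)\|^2}\big(2\langle F(x),x\rangle-\tau\|r(x)\|^2\big).$$

For $s\in[0,1]$, consider the continuous field

$$E_s(x)=(1-s)\frac{F(x)}{\tau\|r(x)\|^2}+sx.$$

For $\|x\|\ge R$, (4.11) gives $\langle E_s(x),x\rangle\ge1/\kappa$, and so $\|\iota(E_s(x))\|\le\kappa\|x\|$. Hence $x\mapsto x-\iota(E_s(x))$, with $\infty$ fixed, is jointly continuous on $[0,1]\times\widehat H$. It joins $G$ to the mapping $x\mapsto x-x/\|x\|^2$.

For a unit vector $e$, the latter mapping takes the value $\frac32e$ exactly at $2e$ and $-\frac12e$. Its Jacobian at $te$ is $(1+t^{-2})(1-t^{-2})^{N-1}$. The two signs are $1$ and $(-1)^{N-1}$, which gives the degree. □

**Theorem 4.8** *Let $N$ be odd, assume* (A1) *and* (A2), *and let $0<\tau<\nu$.*

(i) *The mapping $G_\tau$ sends $H_1\setminus Z$ onto $H_1$. For every prime $q$, it has a cycle of length $q$ in $H_1\setminus Z$.*

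(ii) *Suppose also that* (A3) *holds, that $T$ and $U$ are $C^1$, and that $\liminf_{\|x\|\to\infty}\|Ux\|/\|x\|>0$. Then $h_{\rm top}(U\circ G_\tau)\ge\log2$.*

*Proof* (i) By Lemma 4.7, $G=G_\tau$ has degree $2$, so it is surjective.

We compute the index of $\infty$ for $G^n$, using the chart $\iota$ and the mapping $g=\iota G^n\iota$. Put $G^{(s)}=(1-s)I+sG$. By (4.10), for large $x$ the point $(G^{(s)})^nx$ is finite and has norm at least $(1-\kappa)^n\|x\|$. Thus, on a small sphere about $0$, the mapping $g$ is homotopic to the identity through nonvanishing mappings.

Also by (4.10), $\|g(z)\|>\|z\|$ for small $z\ne0$. Hence $sz-g(z)$ does not vanish on that sphere for $s\in[0,1]$. The index is therefore $\deg(-I)=-1$.

If $\infty$ were the only fixed point of $G^n$, Lemma 2.3 would give $1-2^n=-1$. So $G^n$ has a finite fixed point for every $n\ge2$. Its orbit avoids $Z$, since $Z$ is mapped to the fixed point $\infty$. By (A1), $G$ has no finite fixed point. For prime $n$, the minimal period is therefore $n$.

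(ii) We adapt the argument of Misiurewicz and Przytycki [11]. Their theorem does not apply directly, because $\Phi=U\circ G$ need not be differentiable at $\infty$. Note that $\deg\Phi=2$ by Lemma 3.2.

*Step 1: the spherical Jacobian is bounded.* On $H_1\setminus Z$, put

$$\mathcal J(x)=|\det D\Phi(x)|\left(\frac{1+\|x\|^2}{1+\|\Phi x\|^2}\right)^N.$$

Since $r$ and $F$ are Lipschitz, differentiating (3.1) gives

$$\|DG(x)\|\le C\big(1+\|r(x)\|/\|F(x)\|\big)^2.$$

For large $x$, this is bounded by (A2), and $\|Gx\|\ge(1-\kappa)\|x\|$. On a bounded set, $\|r\|$ is bounded away from zero, so

$$\frac{\|r(x)\|}{\|F(x)\|}=\frac{\|Gx-x\|}{\tau\|r(x)\|}\le C'(1+\|Gx\|).$$

Hence $\|DG(x)\|(1+\|x\|^2)/(1+\|Gx\|^2)$ is bounded. The same holds for $U$, by nonexpansiveness and the growth assumption. By the chain rule, $\mathcal J\le L$ for some $L\ge1$.

*Step 2: distant points have separated preimages.* Let $\|y\|>2R$, and choose $R'$ with $(1-\kappa)R'>\|y\|$. By (4.10), the homotopy $G^{(s)}$ avoids $y$ on the boundary of the annulus $R<\|x\|<R'$. So $G$ has degree $1$ at $y$ on this annulus.

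The annulus contains all preimages of norm at least $R$, and these have norm greater than $\|y\|>2R$. Since $\deg G=2$, there is also a preimage of norm less than $R$. As $U$ is surjective and bounded on bounded sets, there are $R_1,\delta_0>0$ such that every finite $y$ with $\|y\|>R_1$ has two $\Phi$-preimages at distance at least $\delta_0$.

*Step 3: counting.* Fix $\eta\in(0,1)$, and choose $\varepsilon\in(0,1)$ with $\varepsilon^\eta L<1$. The set

$$C_\varepsilon=\{x\in H_1\setminus Z:\ \|\Phi x\|\le R_1,\ \mathcal J(x)\ge\varepsilon\}$$

is compact. By the inverse function theorem, there is $\delta\in(0,\delta_0]$ such that distinct points of $C_\varepsilon$ with the same image are at least $\delta$ apart.

The mapping $\Phi^n$ is $C^1$ on the open set where it is finite. Let $W_n$ consist of the points of this set for which $\mathcal J(\Phi^ix)<\varepsilon$ for at least $\eta n$ indices $0\le i<n$. On $W_n$, the spherical Jacobian of $\Phi^n$ is at most $(\varepsilon^\eta L)^n<1$. So $\Phi^n(W_n)$ does not have full spherical measure. By Sard's theorem, $\Phi^n$ has a finite regular value $y\notin\Phi^n(W_n)$.

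Build a tree of preimages of depth $n$ rooted at $y$. By surjectivity and the chain rule, each nonleaf is a regular value of $\Phi$. It has at least two preimages, since $\deg\Phi=2$. If two of them are at least $\delta$ apart, keep those two. Otherwise, Step 2 and the choice of $\delta$ show that some preimage has $\mathcal J<\varepsilon$; keep that one.

No leaf belongs to $W_n$, so every path has at least $(1-\eta)n$ branchings. Lemma 2.5 gives $h_{\rm top}(\Phi)\ge(1-\eta)\log2$. Finally, let $\eta\downarrow0$. □

*Remark 4.9* These results complement [1], which concerns consistent problems. Theorem 4.6 shows that both the well-definedness of the steps and the boundedness of the iterates [1, Lemmas 3.4 and 4.1] fail without consistency. They fail for every problem covered by that theorem, however small $p_*$ is. We make no claim about the Lebesgue measure of the initial points concerned.

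## 5 Applications

### 5.1 Polyak's method with an underestimated optimal value

**Theorem 5.1** *Let $\psi:\mathbb R^N\to\mathbb R$ be convex and differentiable, with a nonempty bounded set of minimizers, and let $\psi_0<\min\psi$. Suppose that either $0<\tau<1$, or $\tau=1$ and $\psi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Then*

$$x\mapsto x-\tau\frac{\psi(x)-\psi_0}{\|\nabla\psi(x)\|^2}\nabla\psi(x)$$

*extends continuously to $\widehat H$, by sending the minimizers and $\infty$ to $\infty$, and has topological entropy at least $\log2$.*

*Proof* The function $p=\psi-\psi_0$ satisfies (P) with $a=b=\tau$. Apply Theorem 4.5 with $U=I$. □

This includes the classical Polyak step, $\tau=1$, for every differentiable strongly convex function and every strict underestimate of its minimum.

### 5.2 Extrapolated simultaneous projections

The next mapping is the under-relaxed form of Pierra's method [13].

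**Theorem 5.2** *Let $C_1,\dots,C_k\subset\mathbb R^N$ be nonempty closed convex sets with empty intersection, at least one of them bounded. For every $\tau\in(0,1)$, the mapping*

$$x\mapsto x+\tau\frac{\sum_j\|P_{C_j}x-x\|^2}{\big\|\sum_j(P_{C_j}x-x)\big\|^2}\sum_j(P_{C_j}x-x),$$

*extended to $\widehat H$ as in Sect. 3, has topological entropy at least $\log2$.*

*Proof* Take $Ax=(x,\dots,x)$ and $Q=C_1\times\dots\times C_k$. The function $\operatorname{dist}(Ax,Q)$ is positive and coercive, so Theorem 4.5 applies. □

## 6 Examples

The following examples are solved exactly. In both, $U=I$.

*Example 6.1* (Sharpness of $\log2$ and of $\tau<1$) Let $H_2=\mathbb R^N\times\mathbb R$, $Ax=(x,0)$ and $Q=\{(0,1)\}$. Conditions (A1) and (A2) hold, $\nu=1$, and

$$G_\tau x=\Big(1-\tau-\frac\tau{\|x\|^2}\Big)x.$$

On each line through the origin, this is the mapping $b_\tau(t)=(1-\tau)t-\tau/t$.

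For $\tau<1$, this is a generalized Boole transformation [16]. It is a circle mapping of degree two, with spherical derivative

$$\frac{(1-\tau)t^2+\tau}{(1-\tau)^2t^2+\tau^2}\ge\frac1{\max\{\tau,1-\tau\}}>1.$$

An expanding circle mapping of degree two is conjugate to angle doubling [9], so its entropy is $\log2$. Through $(u,t)\mapsto tu$, the mapping $G_\tau$ is a factor of $I\times b_\tau$ on $S^{N-1}\times(\mathbb R\cup\{\infty\})$. Lemma 2.2 and Theorem 4.5 give $h_{\rm top}(G_\tau)=\log2$.

For $1\le\tau<2$, each step reverses the direction of $x$ and replaces $t=\|x\|$ by $(\tau-1)t+\tau/t$. If $\tau=1$, every nonzero point has period two. If $1<\tau<2$, the radial mapping has derivative in $(-1,1)$ in the coordinate $\log t$, and it fixes $\sqrt{\tau/(2-\tau)}$. In both cases, every trajectory starting at a nonzero point is defined forever, is bounded, and converges to a cycle of length two.

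*Example 6.2* (Even dimension) Identify $H_1=\mathbb R^{2j}$ with $\mathbb C^j$. Let $H_2=\mathbb C^j\times\mathbb R$, $Ax=(x,0)$, $k=1$, $g_1=0$, $\lambda=1$, and

$$D_1(u,s)=(iu,s-1).$$

This operator is maximal monotone, and its resolvent $T$ is affine. We have

$$r(x)=\Big(\frac{1+i}2x,-\frac12\Big),\qquad F(x)=\frac{1+i}2x.$$

So (A1) and (A2) hold with $\nu=1$.

Let $0<\tau<1$ and $w=\|x\|^2>0$. The step size is $\gamma=\tau(1+\frac1{2w})$. Putting $c=\frac12(1+(1-\tau)^2)<1$, we find

$$\|G_\tau x\|^2=w\Big(1-\gamma+\frac{\gamma^2}2\Big)=cw-\frac{\tau(1-\tau)}2+\frac{\tau^2}{8w}=:g(w).$$

The convex function $g$ has a positive minimum $w_0$, and it maps $[w_0,M]$ into itself for all large $M$. Its only fixed point is $w_*=\tau/(4-2\tau)$, where $\gamma=2$.

A cycle $w_1\ne w_2$ of length two would satisfy

$$w_1w_2=\frac{\tau^2}{8(1+c)},\qquad w_1+w_2=\frac{\tau(1-\tau)}{2c}.$$

The inequality $(w_1+w_2)^2>4w_1w_2$ would then give $(1-\tau)^2(1+c)>2c^2$. This is impossible, because $1-\tau\le c<1$.

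By Coppel's theorem [7], every orbit of a continuous self-mapping of a compact interval without two-cycles converges. Hence every nonzero trajectory approaches the sphere $\|x\|^2=w_*$, on which $G_\tau x=-ix$. All finite cycles therefore have length four, and none has prime length. Every invariant probability measure is carried by this sphere and $\infty$, where $G_\tau^4=I$. By Lemma 2.2, $h_{\rm top}(G_\tau)=0$.

## 7 Conclusion

We examined the step size (1.3) for finite-dimensional inconsistent problems satisfying (A1) and (A2). For a convex constraint in the second space, every constant relaxation parameter allowed in [1] gives entropy at least $\log2$, and this bound is attained in each dimension. For general inclusions in the second space and $\tau<\nu$, odd dimension forces cycles of every prime length, while in even dimension a rotation can remove these cycles and make the entropy zero. We do not know whether the $C^1$ assumption in Theorem 4.8(ii) can be dropped.
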